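# The approximation ratio of greedy active learning under every prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta showed that the greedy rule for pool-based active learning uses at most $4\ln(1/\pi_{\min})$ times the optimal expected number of labels, where $\pi_{\min}$ is the smallest mass in the prior $\pi$. We determine the worst-case ratio of this rule for *every* prior, up to a universal constant factor, by an explicit formula in the masses. We also prove a closed-form bound with optimal leading constants. For the uniform prior on $n$ hypotheses, the ratio is $(2+o(1))\ln n/\ln\ln n$.

## 1 Introduction

A learner who pays for each label would like every label to rule out as many hypotheses as possible. This suggests a simple rule: fix a prior $\pi$, and always query the point that divides the surviving hypotheses most evenly by mass. Dasgupta [4] proved that this rule is within a factor $4\ln(1/\pi_{\min})$ of the best strategy, in expected number of labels.

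Two examples show how little $\pi_{\min}$ says about the true ratio. In the first, the masses of $n$ hypotheses decay geometrically, and the ratio can be $\Omega(n)$ [4, Claim 5]. In the second, one hypothesis has mass $2^{-n}$ and the others share the rest equally. Here, as we will see, the worst ratio is $\Theta(\log n/\log\log n)$. In both examples $\ln(1/\pi_{\min})=\Theta(n)$. What feature of the prior separates them?

### A ratio for each prior

Let $R(\pi)$ be the largest ratio of greedy to optimal cost over all problems with prior $\pi$. This is the best factor, depending on the prior alone, that could appear in Dasgupta's theorem. We define two integers $A(\pi)$ and $B(\pi)$ directly from the masses, and prove:

> For every prior, $R(\pi)=\Theta(A(\pi)+B(\pi))$, with universal constants.

For instance, if no hypothesis has mass above $(\log_2 n)/n$, the ratio is $\Theta(\log n/\log\log n)$, however small $\pi_{\min}$ is. For power-law priors, the order of the ratio changes at exponent $1/2$.

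### Relation to earlier bounds

The closest result is due to Li, Liang and Mussmann [12]. With $Q^*$ the optimal cost, they bound the ratio by
$$\ln\frac{\pi_{\max}}{\pi_{\min}}+\frac{12\ln(1/\pi_{\min})}{\ln Q^*}.$$
For the uniform prior and large $n$, they lower $12$ to $4+\epsilon$. Their bound has the right order for that prior, but it is $\Omega(n/\log n)$ on our second example.

Besides finding the right order for all priors, we sharpen both of their terms. The mass $\pi_{\max}$ is replaced by the collision probability of $\pi$, which is never larger, and the asymptotic constant becomes $2$, which is optimal.

## 2 Preliminaries

The effective hypothesis class is $\widehat H=\{1,\dots,n\}$, with $n\ge2$ and masses $p_1\ge\dots\ge p_n=\pi_{\min}>0$. We identify a query with the set of hypotheses that label it positive. A *pool* is any collection of queries that distinguishes every pair of hypotheses.

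A strategy is a binary query tree with one leaf per hypothesis. Its cost is the expected depth of a leaf drawn from $\pi$. Fix an optimal tree $T^*$ and let $d(h)$ be the depth of $h$ in it, so that $Q^*=\sum_hp_hd(h)$.

At version space $S$, the *score* of a query $x$ is $\min\{\pi(S\cap x),\pi(S\setminus x)\}$. The greedy strategy asks a query of highest score, and we call its cost $Q_G$. Then $R(\pi)$ is the maximum of $Q_G/Q^*$ over all pools and all ways of breaking ties.

We write $\lg=\log_2$, and $\ln^+,\lg^+$ for the positive parts of logarithms. Put
$$\mathbf H=\max\Big\{1,\sum_hp_h\lg\frac1{p_h}\Big\},\qquad \mathsf{CP}=\sum_hp_h^2,\qquad L=\ln\frac1{\pi_{\min}}.$$
We use the standard facts $Q^*\ge\mathbf H\ge\lg(1/\mathsf{CP})\ge\lg(1/p_1)$.

## 3 Two ways to mislead the greedy learner

The first way uses a crowd of hypotheses of similar mass. The greedy learner is led through many rounds of linear search where one round would do. The number of rounds a prior can support is measured by
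$$A=A(\pi)=\min\Big\{\rho\in\{1,2,\dots\}:\ \sum_hp_h^{1-1/\rho}\le4\mathbf H\Big\}.$$

The second way hides a heavy hypothesis $h$ behind a *ladder*: a sequence of disjoint sets of light hypotheses, called *rungs*, whose masses decay geometrically. A ladder with $\rho$ rungs can add about $p_h$ to $Q^*$ and $\rho p_h$ to $Q_G$. This matters once the contributions to $Q^*$ add up to about $\mathbf H$.

To count the available ladders, say that a mass has *scale* $j\ge0$ if it lies in $(2^{-j-1},2^{-j}]$. Let $n_j$ be the number of hypotheses of scale $j$. For integers $r\ge1$ and $j\ge0$, define
$$X_r=\{j\ge 0:\ n_{j+e}\ge4^er\text{ for some integer }e\ge0\},\qquad \omega_j=\max\{p_i:\ ip_i^2\ge2^{-j}\mathbf H\},$$
with $\max\emptyset=0$. Note that $\omega_j$ is nondecreasing in $j$.

Informally, $X_r$ lists the scales with enough material for about $r$ rungs. The condition in $\omega_j$ ensures that the $i$ heaviest hypotheses weigh at least as much as $\mathbf H/p_i$ ladders of mass $2^{-j}$.

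For a finite set $X$ of integers, let $X^{-\rho}$ be $X$ without its $\rho$ largest elements (empty if $|X|\le\rho$). Set
$$V_\rho=\sum_{r\ge1}\ \sum_{j\in X_r^{-\rho}}\omega_j,\qquad B=B(\pi)=\min\{\rho\in\{1,2,\dots\}:\ V_\rho\le\rho\mathbf H\}.$$
The conditions defining $A$ and $B$ remain true when $\rho$ increases.

**Claim 1** *For every prior,*
$$\frac{\mathbf H}{\lg(4\mathbf H)}\le A\le\Big\lceil\frac{\lg n}{\lg(4\mathbf H)}\Big\rceil,\qquad B\le\Big\lceil\frac{4np_1}{3\mathbf H}\Big\rceil,\qquad B\le1+\lg^+\frac{\max_iip_i^2}{\mathbf H\,\pi_{\min}}.$$

*Proof.* The lower bound on $A$ is trivial if $\mathbf H=1$. Otherwise it follows from Jensen's inequality, $\sum_hp_h^{1-1/\rho}\ge2^{\mathbf H/\rho}$. The upper bound follows from $\sum_hp_h^{1-1/\rho}\le n^{1/\rho}$.

Next, $\sum_r|X_r|\le\sum_{j,e}4^{-e}n_{j+e}\le4n/3$, so $V_\rho\le4np_1/3$. Finally, any $j\in X_r$ with $\omega_j>0$ satisfies $\pi_{\min}\le2^{-j}\le\max_iip_i^2/\mathbf H$. Once $\rho$ reaches the number of such $j$, we have $V_\rho=0$. ∎

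## 4 Main result

Up to a constant factor, these two effects account for everything the greedy learner can lose.

**Theorem 2** *For every prior $\pi$,*
$$\frac{A(\pi)+B(\pi)}{101}\ \le\ R(\pi)\ \le\ 180\,\big(A(\pi)+B(\pi)\big).$$
*The lower bound holds on a pool of $O(n)$ queries, however ties are broken.*

The same analysis gives a bound with exact leading constants.

**Theorem 3** *As $L\to\infty$, uniformly over priors,*
$$R(\pi)\ \le\ \ln\frac{\mathsf{CP}}{\pi_{\min}}+(2+o(1))\frac{L}{\ln L}.$$
*Neither of the coefficients $1$ and $2$ can be lowered. For the uniform prior, $R(\pi)=(2+o(1))\ln n/\ln\ln n$.*

Here are the applications mentioned in the introduction.

**Corollary 4** *(a) If $p_1\le(\lg n)/n$, then $R(\pi)=\Theta(\log n/\log\log n)$.*

*(b) Fix $s\ge0$ and let $p_i\propto i^{-s}$. Then $R(\pi)=\Theta(\log n/\log\log n)$ if $s\le1/2$, and $R(\pi)=\Theta(\log n)$ if $s>1/2$.*

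*Proof.* In (a), and in (b) with $s\le1/2$, we have $\mathbf H=\Theta(\log n)$. Claim 1 gives $A=\Theta(\log n/\log\log n)$. It also gives $B=O(1)$, because $np_1=O(\mathbf H)$ in the first case and $ip_i^2=O(1/n)=O(\pi_{\min})$ in the second.

Let $s>1/2$. The upper bound holds because $L=O(\log n)$. For the lower bound, fix $\gamma\in(0,1/4]$ such that $p_1\ge n^{\gamma-1/2}$ for large $n$, and put $\rho=\lfloor\gamma\lg n\rfloor$. The lighter half of the hypotheses occupies $O(1)$ scales, so some scale $J$ has $n_J=\Omega(n)$ and $2^{-J}\le4/n$.

Then $J-\rho\in X_r^{-\rho}$ for all $r\le n_J/4^\rho$, and $\omega_{J-\rho}=p_1$ for large $n$. Thus $V_\rho=\Omega(n^{1/2-\gamma})$ exceeds $\rho\mathbf H$, and $B>\rho$. ∎

## 5 Analysis of the greedy rule

### 5.1 Lower bounds

The first two constructions work with any given prior. Each uses $O(n)$ queries and is unaffected by tie-breaking.

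**Claim 5** *Every prior has a pool on which $Q_G/Q^*\ge(A-9)/48$.*

**Claim 6** *Every prior has a pool on which $Q_G/Q^*\ge(B-4)/40$.*

Let $R'\ge1$ be the larger of these two ratios. Then $A\le57R'$ and $B\le44R'$, which gives the lower bound of Theorem 2. The tightness assertions of Theorem 3 come from the next claim.

**Claim 7** *(a) The uniform prior has $R(\pi)\ge(2-o(1))\ln n/\ln\ln n$. (b) There are priors with $L\to\infty$ and $R(\pi)\ge(1-o(1))L$.*

All three claims are proved in the appendix.

### 5.2 Upper bounds: overview

The greedy cost is the total mass of the internal nodes of its tree. Nodes with fairly even splits are cheap, because they reveal a lot of information.

An uneven split shows that *every* query is uneven on that version space. The hypotheses there, with at most one exception, therefore tend to lie deep in $T^*$. We combine this evidence across nodes by running a clock down the greedy tree and comparing it with depth in $T^*$. A constant clock speed suffices for Theorem 2, and a varying speed yields the constant $2$.

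The exceptional hypothesis may carry most of a node's mass. The sets cut away from such a hypothesis behave like rungs, and we bound their contribution by counting how many rungs the prior can supply at each scale.

### 5.3 Upper bounds: details

Identify each internal node $v$ of the greedy tree with its version space. Let $v^-$ be its lighter child (either child in a tie), and put
$$w_v=\pi(v),\qquad a_v=\pi(v^-),\qquad P_v=w_v/a_v\ge2,\qquad q_v=\max_{h\in v}p_h.$$
Every query has score at most $a_v$ at $v$. Scores cannot grow when the version space shrinks, so $a_v$ is nonincreasing down the tree. Also,
$$Q_G=\sum_vw_v,\qquad w_v=\sum_{h\in v^-}p_hP_v.\tag{1}$$
Call $v$ a *light turn* of $h$ if $h\in v^-$.

**Lemma 8** *Suppose $K\ge4$ and $1/p_h\le K^\lambda$. At most $\lambda$ light turns of $h$ have $P_v>K$. Over its other light turns, $\sum P_v\le\lambda K$.*

*Proof.* A light turn divides the mass of the version space by $P_v$. Hence $\sum\ln P_v\le\lambda\ln K$ over all light turns of $h$. This gives the first statement. For the second, use $P/\ln P\le K/\ln K$ for $2\le P\le K$. ∎

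Say that $h\in v$ is a *leader* of $v$ if $p_h>a_v$.

**Lemma 9** *A node has at most one leader. A leader $h$ of $v$ has no light turn at or below $v$, and satisfies $w_v-p_h\le d(h)a_v$.*

*Proof.* A query separating two leaders would have score above $a_v$. Light children at or below $v$ have mass at most $a_v<p_h$, so none contains $h$.

For any query, the part of $v$ that agrees with $h$ has mass above $a_v$, so the other part has mass at most $a_v$. The $d(h)$ queries on the path to $h$ in $T^*$ eliminate all of $v\setminus\{h\}$. ∎

The next lemma is the clock argument.

**Lemma 10** *For any numbers $\alpha_v\ge0$,*
$$Q^*\ \ge\ \sum_u\alpha_u\Big(w_u-q_u-\sum_{v\subseteq u}\alpha_va_v\Big).$$

*Proof.* Fix $v$ and $s\ge0$. Walk down $T^*$, answering each query as the heavier part of the fixed set $v$ does. The walk ends at one hypothesis. Every other $h\in v$ with $d(h)\le s$ disagrees with one of the first $\lfloor s\rfloor$ answers, and each answer disagrees with mass at most $a_v$ in $v$. Therefore
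$$\pi\{h\in v:d(h)>s\}\ge w_v-q_v-sa_v.$$

Let $s_v=\sum_{u\supseteq v}\alpha_u$. The nodes $v\ni h$ with $s_v<d(h)$ form an initial segment of the greedy path to $h$, and their $\alpha_v$ sum to at most $d(h)$. Averaging over $h$,
$$Q^*\ge\sum_v\alpha_v\,\pi\{h\in v:d(h)>s_v\}\ge\sum_v\alpha_v(w_v-q_v-s_va_v).$$
Expand $s_v$ and exchange the order of summation. ∎

Call $v$ *crowded* if $q_v\le w_v/2$, and *dominated* otherwise. The next two lemmas together give the upper bound of Theorem 2.

**Lemma 11** *The crowded nodes have total mass at most $64AQ^*$.*

*Proof.* Put $K_h=4p_h^{-1/A}$, so that $\sum_hp_hK_h\le16\mathbf H$. Lemma 8 applies to $h$ with $K=K_h$ and $\lambda=A$. Let $U$ consist of the crowded nodes $v$ for which the hypotheses with $K_h<P_v$ carry at least half the mass of $v^-$.

By (1) and Lemma 8, the crowded nodes outside $U$ have total mass at most
$$2\sum_hp_h\sum_{v:\ h\in v^-,\ P_v\le K_h}P_v\ \le\ 2A\sum_hp_hK_h\ \le\ 32AQ^*.$$
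For every node $u$, Lemma 8 also gives
$$\sum_{v\in U,\ v\subseteq u}a_v\ \le\ 2\sum_{h\in u}p_h\,\big|\{v:h\in v^-,\ P_v>K_h\}\big|\ \le\ 2Aw_u.$$
Apply Lemma 10 with $\alpha_v=1/(8A)$ on $U$ and zero elsewhere. It yields $Q^*\ge\frac1{8A}\sum_{u\in U}(w_u/2-w_u/4)$, so $U$ has total mass at most $32AQ^*$. ∎

**Lemma 12** *The dominated nodes have total mass at most $(56A+180B)Q^*$.*

*Proof.* A dominated node has a leader carrying more than half its mass. It therefore suffices to show that $\sum q_v\le(28A+90B)Q^*$ over dominated nodes.

Give each node $v$ the scale of $a_v$. Let $m_{hj}$ count the dominated nodes of scale $j$ led by $h$. They lie on the path to $h$. If $v$ is the first of them, their light children are disjoint subsets of $v\setminus\{h\}$. By Lemma 9,
$$m_{hj}2^{-j-1}\le w_v-p_h\le\min\{d(h)2^{-j},\,p_h\}.$$
Hence
$$m_{hj}\le2d(h),\qquad m_{hj}\le2^{j+1}p_h.\tag{2}$$

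The light children of distinct nodes of scale $j$ are disjoint, since a light child strictly inside another has at most half its mass. They contain only hypotheses of scale at least $j$. So
$$M_j:=\sum_hm_{hj}\ \le\ 2\sum_{e\ge0}2^{-e}n_{j+e}.\tag{3}$$
We divide the dominated nodes according to their leader $h$ and scale $j$.

*Case one: $p_h>\omega_j$.*

Neither $i=h$ nor $i=1$ qualifies in the definition of $\omega_j$, so $2^j<\mathbf H/\max\{hp_h^2,p_1^2\}$. Fix $h$. Apply the first bound of (2) to the largest $\lceil\lg\mathbf H\rceil$ scales satisfying this inequality. The remaining scales have $2^j<1/\max\{hp_h^2,p_1^2\}$, and there we sum the second bound as a geometric series. The contribution of $h$ is at most
$$2\lceil\lg\mathbf H\rceil\,p_hd(h)+4\min\{1/h,\ p_h^2/p_1^2\}.$$

Let $N=\lceil p_1^{-2}\rceil$. Using $p_h\le1/h$ and $\lg(1/p_1)\le\mathbf H$,
$$\sum_h\min\{1/h,\ p_h^2/p_1^2\}\ \le\ 1+\ln N+\frac1{Np_1^2}\ \le\ 5\mathbf H.$$
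Since $\lg x\cdot\lg(4x)\le3x$ for $x\ge1$, Claim 1 gives $\lg\mathbf H\le3A$. This case therefore contributes at most $(2\lceil\lg\mathbf H\rceil+20)Q^*\le28AQ^*$.

*Case two: $p_h\le\omega_j$.*

For $t\ge1$ let $Y_t=\{j:M_j\ge t\}$, and put $r=\lceil t/7\rceil$. We first compare $Y_t$ with $X_r$.

If $j\in Y_t$, then $n_{j+e}\ge2^{e/2}t/7$ for some $e\ge0$. Otherwise (3) would give $M_j\le\frac{2t}7\sum_e2^{-e/2}<t$. For this $e$ we have $n_{j+e}\ge r$ by integrality, and also $n_{j+e}\ge2^{e/2-3}r$. Thus
$$j+e-f\in X_r\quad\text{for all integers }0\le f\le\max\{0,(e-6)/4\}.$$
So $X_r$ contains at least a tenth of the $e+1$ integers in $[j,j+e]$.

Fix $j_0$. Cover $Y_t\cap[j_0,\infty)$ by disjoint intervals of this kind, always starting the next one at the smallest uncovered element. This shows that $|Y_t\cap[j_0,\infty)|\le10\,|X_r\cap[j_0,\infty)|$. Subtracting $10B$ and taking positive parts,
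$$|Y_t^{-10B}\cap[j_0,\infty)|\le10\,|X_r^{-B}\cap[j_0,\infty)|.$$
Multiply by $\omega_{j_0}-\omega_{j_0-1}\ge0$, where $\omega_{-1}=0$, and sum over $j_0$ and $t$. Each $r$ arises from seven values of $t$, so
$$\sum_t\sum_{j\in Y_t^{-10B}}\omega_j\ \le\ 70V_B\ \le\ 70BQ^*.\tag{4}$$

Now list each $p_h$ exactly $2d(h)$ times, sort the list as $z_1\ge z_2\ge\cdots$, and pad it with zeros. Its sum is $2Q^*$. At each scale $j$, rank the nodes of case two by decreasing $q_v$. If $v$ has rank $t$, then $j\in Y_t$ and $q_v\le\omega_j$. Also $q_v\le z_t$, by (2).

Use the bound $z_t$ at the $10B$ largest scales of $Y_t$, and the bound $\omega_j$ elsewhere. By (4), this case contributes at most $20BQ^*+70BQ^*$. ∎

We turn to Theorem 3, beginning with a non-asymptotic version.

**Lemma 13** *For any $K\ge4$, with $\lambda=L/\ln K$,*
$$Q_G\ \le\ Q^*\Big(1+\ln\frac{\mathsf{CP}}{\pi_{\min}}\Big)+(Q^*+1)\,\frac{2\lambda+2+\frac12\ln^+\lambda}{(1-1/K)^2}+\lambda K.$$

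*Proof.* By (1) and Lemma 8, the nodes with $P_v\le K$ have total mass at most $\lambda K$. Let $U$ be the set of other nodes. Each hypothesis has at most $\ell=\lfloor\lambda\rfloor$ light turns in $U$. If $\ell=0$ then $U$ is empty, so assume $\ell\ge1$.

Let $\bar w_v$ be $w_v$ less the mass of its leader, if it has one. Put $\kappa=1-1/K$. Every $u\in U$ satisfies $w_u-q_u\ge\kappa\bar w_u$. This is clear if $u$ has a leader, and otherwise $q_u\le a_u<w_u/K$.

Define $y_1=1$, $y_{i+1}=y_i+1/y_i$, and $y=y_{\ell+1}$. Then $y_{i+1}^2=y_i^2+2+y_i^{-2}$. It follows that $y_i^2\ge2i$ for $i\ge2$, and hence
$$y^2\le2\ell+2+\tfrac12\ln\ell.$$

Give $u\in U$ the level $i(u)=1+|\{v\in U:u\subseteq v^-\}|$. This is at most $\ell$, because a member of $u^-$ has at least $i(u)$ light turns in $U$. Set $\alpha_u=\kappa/(y\,y_{i(u)})$ on $U$, and zero elsewhere.

For $h\in u$, the light turns of $h$ in $U$ at or below $u$ have distinct levels in $[i(u),\ell]$. A leader of $u$ has no such turns. Therefore
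$$\sum_{v\subseteq u}\alpha_va_v\ \le\ \bar w_u\sum_{i=i(u)}^{\ell}\frac{\kappa}{y\,y_i}\ =\ \kappa\bar w_u\Big(1-\frac{y_{i(u)}}y\Big).$$
The term for $u$ in Lemma 10 is thus at least $\kappa^2\bar w_u/y^2$, and
$$\sum_{u\in U}\bar w_u\le Q^*y^2/\kappa^2.\tag{5}$$

It remains to add the masses of the leaders of nodes in $U$. By (5), nodes whose leader $h$ has $p_h\le\bar w_v/Q^*$ add at most $y^2/\kappa^2$.

For the rest, fix $h$ and consider the nodes it leads that have $\bar w_v<Q^*p_h$. By Lemma 9, each lowers the surviving mass outside $h$ by $a_v\ge\max\{\bar w_v/d(h),\pi_{\min}\}$. Their number is therefore at most
$$\int_0^{Q^*p_h}\frac{dx}{\max\{x/d(h),\pi_{\min}\}}\ =\ d(h)\,\psi\Big(\frac{Q^*p_h}{d(h)\pi_{\min}}\Big),$$
where $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\ln x$ for $x\ge1$. The function $\psi$ is concave. Jensen's inequality with weights $p_hd(h)/Q^*$ bounds the total contribution by
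$$Q^*\psi(\mathsf{CP}/\pi_{\min})=Q^*\big(1+\ln(\mathsf{CP}/\pi_{\min})\big).$$
Adding the four contributions proves the lemma. ∎

Taking $K=Q^*/\ln Q^*$ bounds the ratio by $\ln(\mathsf{CP}/\pi_{\min})+(2+o(1))L/\ln Q^*$ whenever $Q^*$ and $L/\ln Q^*$ tend to infinity. This is the form directly comparable with [12].

For priors of low entropy we use an auxiliary bound, whose proof builds on the shrinkage lemmas of [4].

**Lemma 14** *$Q_G\le(1+L)Q^*$.*

*Proof.* A split into masses $a,b$ has *shrinkage* $2ab/(a+b)$, which is nondecreasing in both. Let $\Delta_v\in[\pi_{\min},1]$ be the shrinkage of the greedy query at $v$. No query has larger shrinkage on $v$ or on a subset of $v$.

Take any query tree restricted to $v$, and count ordered pairs of distinct hypotheses at the node that separates them. This shows that the sum of shrinkage times mass over its nodes is $w_v^2-\sum_{h\in v}p_h^2$. Comparing the greedy tree with $T^*$ gives
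$$\sum_{u\subseteq v}\Delta_uw_u\le\Delta_v\sum_{h\in v}p_hd(h).$$
Summing over the maximal nodes with $\Delta_v\le\theta$, we get $f(\theta):=\sum_{u:\Delta_u\le\theta}\Delta_uw_u\le\theta Q^*$. Finally,
$$Q_G=f(1)+\int_{\pi_{\min}}^1\frac{f(\theta)}{\theta^2}\,d\theta\le(1+L)Q^*.\qquad∎$$

*Proof of the upper bound in Theorem 3.* If $\ln(1/\mathsf{CP})\le L/\ln L$, Lemma 14 bounds the ratio by $\ln(\mathsf{CP}/\pi_{\min})+L/\ln L+1$.

Otherwise $Q^*\ge L/\ln L$. Apply Lemma 13 with $K=L/\ln^2L$. Then $K\to\infty$, $K/Q^*\le1/\ln L$, and $\lambda=(1+o(1))L/\ln L$, which gives the bound. ∎

## 6 Related work

### The greedy rule

Garey and Graham [7] showed that the ratio is unbounded even for uniform priors, and Loveland [13] treated general priors under conditions on the pool. For uniform priors, Adler and Heeringa [1] proved a ratio of about $\ln n$. Lower bounds of order $\log n/\log\log n$ appear in [4, 11], and [12] matched this order.

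The bound of Lemma 14 was stated by Golovin and Krause [8] as a consequence of a general theorem on adaptive submodularity. Nan and Saligrama [14] found a gap in the proof of that theorem. Logarithmic guarantees in that framework were later established in [2, 5].

### Borrowed techniques

Separating even from uneven splits, and paying for the former with entropy, follows [12]. Treating a heavy hypothesis by the set cover analysis of Johnson [10] follows [4, 12].

The majority walk through $T^*$ is a standard device (see [15, 16]). At constant speed, Lemma 10 is a relative of the min-sum set cover argument of [6] and of the time-scaling arguments of [2, 16]. Our lower bounds develop the two column constructions of [4].

The new ingredients are the quantities $A$ and $B$, the varying clock speed, the counting in Lemma 12, and the constructions for an arbitrary given prior.

### Other rules

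By changing the prior or the selection rule, one can obtain an $O(\log n)$ ratio for all priors [9, 11, 16]. That order is optimal in polynomial time unless P = NP [3]. These results concern the worst prior of each size, and they do not describe the behavior of the unmodified rule.

## 7 Open directions

The constants in Theorem 2 are far apart. Is there a formula that gives $R(\pi)$ within a factor $1+o(1)$ whenever it is large?

Our lower bounds choose the pool freely. It would be useful to know which of the two effects can occur for a fixed geometric class, such as linear separators in low dimension.

## 8 Appendix: the lower bound constructions

All the pools share one design. Partition the hypotheses into *families*. Divide each family into numbered *columns* and at most one further hypothesis, its *head*. A hypothesis not mentioned in a construction is the head of its own family, with no columns. Let $c(h)$ be the index of the column containing $h$, or the number of columns in its family if $h$ is a head.

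Consider the following reference tree. It finds the family with a Shannon code, queries that family's columns in order, and then searches the column it finds with another Shannon code. By the chain rule for entropy, any pool containing its queries has
$$Q^*\le\mathbf H+2+\sum_hp_hc(h).\tag{6}$$

Our pool consists of the at most $n-1$ nonredundant queries of this tree, together with $O(n)$ *decoys*, each a subset of one family. The only queries that can split a family are then its decoys and subsets of its individual columns.

### 8.1 Claim 5: crowds

Assume $A\ge10$, since otherwise there is nothing to prove. Put $\rho=A-1$. The random variable $Z=p_h^{-1/\rho}$, with $h\sim\pi$, has mean above $4\mathbf H$. So there is a $y\ge2\mathbf H$ with
$$W:=\Pr[Z\ge y]=\pi\{h:p_h\le y^{-\rho}\}>(2\mathbf H/y)^2.$$
Indeed, otherwise integrating the tail would give $\mathbb EZ\le2\mathbf H+2\mathbf H$.

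Set $b=\lceil y^2\rceil\ge4$, $\ell=\lfloor\rho/3\rfloor-2$, and $x=W/(6b^{\ell+1})$. Since $b\le y^3$ and $W/6\ge y^{-3}$, we have $x\ge y^{-\rho}$. From the hypotheses counted in $W$ we can therefore form $3b^{\ell+1}$ disjoint bundles, each with mass in $[x,2x)$, by filling them one at a time.

Arrange the bundles as one family $F$, with $3b$ columns and with rows indexed by $\{1,\dots,b\}^\ell$. A *block* is the union of the rows with a given prefix. The decoys are the blocks with nonempty prefixes. As $bW\ge4\mathbf H$, inequality (6) gives
$$Q^*\le3\mathbf H+3bW\le4bW.$$

Suppose the surviving part of $F$ is a union of between $2$ and $b$ sibling blocks, each with $g$ rows. Three kinds of query can split it:

- a surviving sibling, with score at least $3bgx$;
- a subset of a column, with score less than $2bgx$;
- a block strictly inside a sibling, with score less than $6gx$.

So the greedy learner splits it only by querying a sibling. By induction, for targets in $F$, it searches the children of each block one at a time, at all $\ell$ levels.

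The $b$ children of a block cost $1,2,\dots,b-1,b-1$ such queries, in some order. Their average is at least $b/2$. The average over rows is thus at least $\ell b/2$ queries. Each row has mass at least $3bx$, so
$$Q_G\ge b^\ell\cdot3bx\cdot\ell b/2=\ell bW/4.$$
The ratio is at least $\ell/16\ge(A-9)/48$. ∎

### 8.2 Claim 6: ladders

Assume $B>44$, since otherwise the claim is trivial. Put $\rho=B-1$, so that $V_\rho>\rho\mathbf H$.

**Making rungs.** The sets $X_r^{-\rho}$ shrink as $r$ grows, so the indices $r\equiv1\pmod4$ contribute at least $V_\rho/4$. For each such $r$ and each $j\in X_r$, choose $e$ with $n_{j+e}\ge4^er$. Form a rung from $2^e$ hypotheses of scale $j+e$. Its mass has scale $j$.

These rungs can be taken disjoint. A scale with $N\ge1$ hypotheses is asked for at most
$$\sum_{e:\,4^e\le N}2^e\Big(\frac{N}{4^{e+1}}+\frac34\Big)\ \le\ \frac N2+\frac34(2\sqrt N-1)\ <\ N+1$$
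of them, and hence for at most $N$.

**Making ladders.** For each chosen $r$, write $X_r=\{j_1<j_2<\cdots\}$. Each $j_t\in X_r^{-\rho}$ defines a ladder, consisting of the $\rho-2$ rungs for $j_{t+3},\dots,j_{t+\rho}$. Its mass is at most $2^{-j_t}/4$. Give it the *value* $\omega_{j_t}$.

For each $r$, keep the residue class of $t$ modulo $\rho$ with the largest total value. The ladders kept are disjoint, and their total value is at least $V_\rho/(4\rho)>\mathbf H/4$. Each value is at most $1$, so we can retain ladders of positive value whose total lies in $[\mathbf H/4,\,2\mathbf H]$.

**Choosing heads.** The *index* of a ladder is the least $N$ with $Np_N^2\ge2^{-j_t}\mathbf H$. A ladder of index $N$ has value $p_N$ and mass at most $Np_N^2/(4\mathbf H)$.

If $N$ is an index, then $ip_i^2\le p_N$ for every $i$. For $i\ge N$ this follows from $ip_i\le1$. For $i<N$, minimality gives $ip_i^2<Np_N^2\le p_N$. Thus every ladder has mass at most $p_N/4$, and none contains any of the hypotheses $1,\dots,N$.

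A ladder of index $N'\le N$ has mass at most its value times $(p_1+\dots+p_N)/(4\mathbf H)$, because $N'p_{N'}\le p_1+\dots+p_N$. Together, these ladders have mass at most $(p_1+\dots+p_N)/2$.

Process the ladders by increasing index. When one of index $N$ arrives, some $h\le N$ has so far received mass at most $p_h/2$. Assign the ladder to this $h$. No $h$ ever receives mass above $p_h$. If $h$ receives $k_h$ ladders, then
$$D:=\sum_hp_hk_h\ge\mathbf H/4.$$

**The pool.** Each $h$ with $k=k_h\ge1$ heads a family made of itself and its ladders. Number its rungs by decreasing mass $y_1\ge y_2\ge\cdots$, padded with zeros. At most $k$ rungs share a scale, so $y_{t+3k}\le y_t/4$.

Form $3k+1$ columns from the residue classes of $t$ modulo $3k+1$. The decoys are the unions of rungs $1$ and $2$, of rungs $3$ and $4$, and so on. By (6),
$$Q^*\le3\mathbf H+\sum_h2p_h\cdot4k_h\le20D.$$

Let the target be $h$, and suppose its family has so far been split only by decoys. Let rungs $t,t+1$ form the first decoy not yet asked. This decoy has score $y_t+y_{t+1}$, since $h$ lies on the other side. The surviving mass of any column is at most
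$$\sum_{i\ge0}y_{t+i(3k+1)}\le y_t+y_{t+1}/3.$$
So no subset of a column can split the family before all its decoys have been asked. There are $\lfloor k(\rho-2)/2\rfloor\ge k(\rho-3)/2$ of them. Hence $Q_G\ge D(\rho-3)/2$, and the ratio is at least $(B-4)/40$. ∎

### 8.3 Claim 7: the leading constants

**(a)** This is the uniform example of [4], with more columns and with the constant tracked. Let $k=\lceil\ln n\ln\ln n\rceil$. Form one family with $k$ columns and $\lfloor n/k\rfloor$ rows, with one hypothesis in each cell. By (6), $Q^*\le(1+o(1))k/2$.

Split the rows recursively, dividing $t\ge2$ rows into $\lfloor t/k\rfloor+1$ rows and the remainder. For $k\ge4$ the first part has at most $t/2$ rows. Make each first part a decoy.

When the surviving rows form a node of this recursion with $t\ge2$ rows, its decoy has score above $t/n$. It therefore beats every subset of a column, and no lower decoy has a higher score. With suitable tie-breaking, the greedy learner follows the recursion.

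Choose a row uniformly, and follow the recursion until fewer than $k^2$ rows remain. The node reached has entropy at least $\ln(\lfloor n/k\rfloor/k^2)=(1-o(1))\ln n$, in nats. Each step splits off a fraction at most $1/k+1/k^2$, so its entropy is at most $(1+o(1))(\ln k)/k$. By the chain rule, the expected number of steps is at least $(1-o(1))k\ln n/\ln k$.

The family has mass $1-o(1)$, so the ratio is at least $(2-o(1))\ln n/\ln\ln n$.

**(b)** We extend the non-uniform example of [4] from two columns to $k$. Take one family with $k$ columns and $k^2$ rows. Each of the $k$ hypotheses in row $t$ has mass $k^{-3}(1-1/k)^{t-1}$. The head has the remaining mass, which exceeds $1-1/k$. The decoys are the rows. Then $L=(1+o(1))k$, and (6) gives $Q^*\le k+O(\log k)$.

Let the target be the head. If row $t$ is the first not yet asked, its score is $k^{-2}(1-1/k)^{t-1}$, which exceeds the surviving mass of every column. The greedy learner therefore asks all $k^2$ rows. So $Q_G\ge k^2-k$, and the ratio is at least $(1-o(1))L$. ∎
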